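\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp computational limits for robust prices and optimized certainty equivalents of convex option books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Wasserstein uncertainty, duality expresses robust prices and robust optimized certainty equivalents through a transformed payoff. With many assets, this transform is itself a nonconvex maximization problem.
We study how accurately the resulting uncertainty premium can be computed for convex books of European basket and spread options. The setting has one period, the Euclidean Wasserstein distance of rational order $p$ on $\R^d$, a finitely supported baseline and a piecewise linear loss function.
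For $1\le p<2$, the premium can be approximated in polynomial time within every factor larger than
\[
\kappa_p=2^{-p/2}\,\Gamma(1-p/2),
\]
and within no factor smaller than $\kappa_p$ unless $\mathrm P=\mathrm{NP}$.
For $p\ge2$, no constant factor is possible unless $\mathrm P=\mathrm{NP}$. For $p=2$, the best factor has order $\log d$ under the gap exponential time hypothesis.
The algorithm rests on a Grothendieck-type inequality for the transform. This inequality also gives two-sided bounds on robust optimized certainty equivalents for general baselines and penalizations.

\medskip
\noindent\emph{AMS classification:} 91G60, 91G70, 90C22, 68Q17.\\
\emph{Keywords:} Robust option pricing; optimized certainty equivalent; Wasserstein distance; semidefinite programming; Student distribution; hardness of approximation.
\end{abstract}

\section{Introduction}

This article concerns the amount of computation needed to attach a robust price, or a robust risk figure, to a portfolio of options.
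Consider a desk which has sold European calls and puts on baskets and spreads of $d$ assets, and which holds a static position in the assets. By put--call parity, its liability at maturity has the form
\begin{equation}\label{eq:book}
h(x)=a_0\cdot x-k_0+\sum_{i=1}^n(a_i\cdot x-k_i)^+,\qquad a_i\in\R^d,\quad k_i\in\R.
\end{equation}
We call such a function a \emph{book}.
The desk has a baseline distribution $\mu_0$, which it trusts only up to an error $\delta$ in the Wasserstein distance $W_p$. Its conservative price is
\begin{equation}\label{eq:price}
\mathcal{PRICE}_\delta(h):=\sup\Big\{\int h\,d\mu:\ W_p(\mu_0,\mu)\le\delta,\ \int x\,\mu(dx)=\int x\,\mu_0(dx)\Big\}.
\end{equation}
Given a loss function $l$, the robust version of the optimized certainty equivalent (OCE) of Ben-Tal and Teboulle \cite{BT} is
\begin{equation}\label{eq:oce}
\mathcal{OCE}_\delta(h):=\inf_{m\in\R}\Big(m+\sup_{W_p(\mu_0,\mu)\le\delta}\int l(h-m)\,d\mu\Big).
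\end{equation}
In both cases, the excess over the value at $\delta=0$ is the \emph{uncertainty premium}.

Bartl, Drapeau and Tangpi \cite{BDT} asked when such infinite dimensional problems become tractable. They reduced them to minimizing, over finitely many multipliers, an integral against $\mu_0$ of a transform
\[
f^{\lambda c}(x):=\sup_{y\in\R^d}\big(f(y)-\lambda|x-y|^p\big);
\]
see also \cite{BM,GK,MEK}.
For one call and $p=2$, this transform is a call with a shifted strike. More generally, it is tractable when $f$ is a maximum of few concave functions.
A book, however, is a maximum of $2^n$ affine functions, and each evaluation of its transform is a nonconvex problem in $\R^d$. Duality therefore leaves the question open for portfolios.

We answer it by finding the best accuracy that a polynomial time algorithm can guarantee. Let $p$ be rational, $\mu_0$ finitely supported and $l$ piecewise linear. For $1\le p<2$, Theorem \ref{thm:alg} approximates the premium within every factor larger than
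\begin{equation}\label{eq:kappa}
\kappa_p:=2^{-p/2}\,\Gamma(1-p/2),
\end{equation}
whatever the number of assets, the number of options and the radius. Theorem \ref{thm:hard} shows that every factor smaller than $\kappa_p$ is NP-hard. The threshold is the same for prices, for the average value-at-risk, and for every other OCE with piecewise linear loss.

The constant $\kappa_p$ diverges as $p\uparrow2$. For $p\ge2$, every constant factor is NP-hard (Theorem \ref{thm:hard2}). For $p=2$, our algorithm achieves the factor $O(\log d)$, and under the gap exponential time hypothesis no polynomial time algorithm achieves $o(\log d)$. Thus the order of the Wasserstein distance decides whether model risk can be computed to a dimension-free accuracy.

The constant has a simple origin. Scarf \cite{Sca} and Lo \cite{Lo} bound the price of a call in terms of the mean and variance of the underlying. The extremal two-point law depends on the strike. As a function of the strike, however, the bound is the call price curve of a single Student law with two degrees of freedom; see Das, Dhara and Natarajan \cite{DDN}.
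We apply the bound to each option of the book, conditionally on the length of the displacement, and obtain a semidefinite program. One multivariate Student displacement then attains all these bounds together. Its transport cost exceeds the budget by a factor of at most $\kappa_p$.
For the converse, we encode a Boolean formula in a book. If the formula is satisfiable, one displacement gives each group of options its own extremal two-point law. If it is far from satisfiable, every displacement looks nearly Gaussian to most options. The ratio of the two values approaches $\kappa_p$.

The closest earlier results concern operator norms. For $p=1$, a Dirac baseline and zero strikes, our problem is that of computing an $\ell_2\to\ell_1$ norm. Its threshold $\kappa_1=\sqrt{\pi/2}$ is due to Nesterov \cite{Nes} and Bri\"et, Regev and Saket \cite{BRS}, so the endpoint $p=1$ is essentially theirs.
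The threshold for $\ell_2\to\ell_p$ norms with $p<2$ was found by Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT}. It tends to one as $p\uparrow2$. The divergence of $\kappa_p$ is a different effect, caused by the freedom to give each option its own strike.
In distributionally robust optimization, Hanasusanto and Kuhn \cite{HK} prove NP-hardness of exact two-stage problems and propose semidefinite approximations. Moment hierarchies are studied in \cite{DHCLJ,ZZ}, and the limit of small radii in \cite{BDOW}. We are not aware of earlier matching bounds on the approximation factor for \eqref{eq:price} or \eqref{eq:oce} with $p>1$.

Our reduction follows the scheme of \cite{BRS,GRSW}, which combines a linear subspace with a test for basis vectors. The subspace is built with Khot's smoothing idea \cite{Kho} and with unordered repetition, as in \cite{MR}. We analyze it by a direct second moment estimate, which gives the exponential rate needed for $p=2$. Tests that mix all dyadic levels of sparsity, as ours does for $p\ge2$, also appear in Bhattiprolu's work on subspace distortion \cite{Bha}.

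Section \ref{sec:main} states the inequality for the transform and the resulting algorithm. Section \ref{sec:lower} states the lower bounds. All proofs are in Section \ref{sec:proofs}, and the appendix records the results quoted from the literature.

\section{Main results for books of options}\label{sec:main}

We first fix the notation. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. For $p\in[1,\infty)$ we put $c(x,y)=|x-y|^p$ and write $d_c=W_p^p$ for the associated transport cost between probabilities on $\R^d$.

Fix a book $h$, a point $x\in\R^d$ and a length $r\ge0$. The options whose strike is within reach are
\[
I:=\{i\ge1:\ |a_i\cdot x-k_i|<r|a_i|\}.
\]
All others are affine on the ball of radius $r$ around $x$. In $\R^{1+d}$, with coordinates numbered from $0$, put
\[
b_i:=(a_i\cdot x-k_i,\,a_i),\qquad
b:=b_0+\frac12\sum_{i\in I}b_i+\sum_{\substack{i\ge1,\ i\notin I\\ a_i\cdot x>k_i}}b_i,\qquad \bar z:=(1,z).
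\]
Since $t^+=(t+|t|)/2$, we have
\begin{equation}\label{eq:split}
h(x+z)\ge b\cdot\bar z+\frac12\sum_{i\in I}|b_i\cdot\bar z|\quad\text{for all }z\in\R^d,\text{ with equality if }|z|\le r.
\end{equation}
Let $\mathcal S(r)$ be the cone of positive semidefinite matrices $M$ of size $1+d$ with $\sum_{j=1}^dM_{jj}\le r^2M_{00}$. Define
\begin{align*}
H_{x,r}(M)&:=b\cdot Me_0+\frac12\sum_{i\in I}\sqrt{M_{00}\;b_i\cdot Mb_i},\\
\hat h(x,r)&:=\max\{H_{x,r}(M):\ M\in\mathcal S(r),\ M_{00}=1\}.
\end{align*}
Computing $\hat h(x,r)$ is a semidefinite program of size polynomial in $n$ and $d$. Finally, set
\[
\kappa_{p,d}:=\begin{cases}\kappa_p,&1\le p<2,\\ 39+\log d,&p=2,\\ C_p\,d^{p/2-1},&p>2,\end{cases}
\]
where $C_p\ge1$ is a sufficiently large constant depending only on $p$.

\begin{theorem}\label{thm:round}
Let $h$ be a book and $x\in\R^d$. For every $r\ge0$ and every $M\in\mathcal S(r)$ with $M_{00}=1$, there is a random vector $Z$ such that
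\begin{equation}\label{eq:round}
\E\bar Z=Me_0,\qquad \E h(x+Z)\ge H_{x,r}(M),\qquad \E|Z|^p\le\kappa_{p,d}\,r^p.
\end{equation}
Moreover, for every convex increasing $l\colon\R\to\R$ and every $\lambda\ge0$,
\begin{equation}\label{eq:groth}
(l\circ h)^{\lambda c}(x)\ \le\ \sup_{r\ge0}\big(l(\hat h(x,r))-\lambda r^p\big)\ \le\ (l\circ h)^{(\lambda/\kappa_{p,d})c}(x).
\end{equation}
\end{theorem}

Inequality \eqref{eq:groth} replaces a nonconvex problem in $\R^d$ by a one dimensional search over semidefinite programs. The only loss is a rescaling of the multiplier.

\subsection{Optimized certainty equivalents with general penalization}

As in \cite{BDT}, a \emph{penalization function} is a convex, increasing, lower semicontinuous $\varphi\colon[0,\infty]\to[0,\infty]$ with $\varphi(0)=0$, such that neither $\varphi$ nor its conjugate $\varphi^*$ vanishes identically. Put
\[
\mathcal{OCE}^\varphi(h):=\inf_{m\in\R}\Big(m+\sup_\mu\Big(\int l(h-m)\,d\mu-\varphi(d_c(\mu_0,\mu))\Big)\Big).
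\]

\begin{corollary}\label{cor:oce}
Let $h$ be a book, $\mu_0$ any probability on $\R^d$ and $\varphi$ a penalization function. Let $l\colon\R\to\R$ be convex, increasing and bounded from below. Then
\[
\mathcal{OCE}^\varphi(h)\le\inf_{m\in\R,\,\lambda\ge0}\Big(m+\varphi^*(\lambda)+\int\sup_{r\ge0}\big(l(\hat h(x,r)-m)-\lambda r^p\big)\,\mu_0(dx)\Big)\le\mathcal{OCE}^{\varphi(\cdot/\kappa_{p,d})}(h).
\]
\end{corollary}

\begin{example}[Average value-at-risk]
Take $l(t)=t^+/\alpha$ with $\alpha\in(0,1)$, and $\varphi(t)=t$. The optimal multiplier is $\lambda=1$. The middle term is then the ordinary $\mathrm{AV@R}_\alpha$, under $\mu_0$, of the modified payoff $x\mapsto\sup_{r\ge0}(\hat h(x,r)-\alpha r^p)$.
\end{example}

\subsection{Computing the uncertainty premium}

From now on, $p\ge1$ is a fixed rational number. We call a loss function \emph{polyhedral} if
\[
l(t)=\max_{1\le s\le\bar s}(u_st+v_s),\qquad 0=u_1<\dots<u_{\bar s},\quad u_{\bar s}>1,
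\]
with rational coefficients. Let $V(\delta)$ denote either $\mathcal{PRICE}_\delta(h)$, or $\mathcal{OCE}_\delta(h)$ for a fixed polyhedral $l$. The uncertainty premium is $\Pi:=V(\delta)-V(0)$.

An \emph{instance} consists of a book, a finitely supported baseline and a radius $\delta>0$, all given by rational numbers in binary. A \emph{$K$-approximation} is a deterministic algorithm which, given an instance and a rational $\varepsilon\in(0,1]$, returns a rational number $v$ with
\[
\Pi\le v\le K\,\Pi+\varepsilon
\]
in time polynomial in the length of the input. The factor $K$ may depend on $d$. Note that the output never underestimates the premium.

\begin{theorem}\label{thm:alg}
For every $\eta>0$, there is a $(1+\eta)\kappa_{p,d}$-approximation for the premium of the robust price. The same holds for the robust OCE with any polyhedral loss function.
\end{theorem}

\begin{remark}
The signs of the weights matter. For $p=2$ and $\lambda>0$, writing $h$ as a maximum of affine functions gives
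\[
h^{\lambda c}(x)=\max_{0\in J\subseteq\{0,\dots,n\}}\Big(\sum_{i\in J}(a_i\cdot x-k_i)+\frac1{4\lambda}\Big|\sum_{i\in J}a_i\Big|^2\Big).
\]
If $a_i\cdot a_j\ge0$ for all $i,j\ge1$, as for long-only baskets, this is a minimum cut problem \cite{PR}, and the transform can be evaluated exactly. The hard books of the next section contain spreads.
\end{remark}

\section{Results for general algorithms}\label{sec:lower}

The following lower bounds hold for the robust price, and for the robust OCE with each fixed polyhedral loss function. They already hold for the baseline $\mu_0=\delta_0$ and the accuracy $\varepsilon=1$.

\subsection{Orders below two}

\begin{theorem}\label{thm:hard}
Let $1\le p<2$ and $K<\kappa_p$. If there is a $K$-approximation, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\subsection{Order two and above}

A \emph{formula} is a conjunction of clauses, each a disjunction of at most three literals on distinct variables. It is \emph{$\gamma$-unsatisfiable} if every assignment violates at least a fraction $\gamma$ of the clauses. The \emph{gap problem} is to tell satisfiable formulas from $\gamma$-unsatisfiable ones.

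We use the gap exponential time hypothesis (Gap-ETH) of \cite{Din,MR} in the following form: there are $\gamma,\varepsilon_0>0$ such that no deterministic algorithm solves the gap problem for formulas with $N$ clauses in time $O(2^{\varepsilon_0N})$.

\begin{theorem}\label{thm:hard2}
Let $p\ge2$, and suppose that there is a $K(d)$-approximation.
\begin{enumerate}
\item[(i)] If $K$ is bounded, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] If $K(d)=O((\log d)^{1-\eta})$ for some $\eta\in(0,1)$, then every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.
\item[(iii)] If $K(d)=o(\log d)$, then Gap-ETH is false.
\end{enumerate}
\end{theorem}

Table \ref{tab} collects the results. For $p>2$ we do not determine the rate of growth in $d$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Order & Approximation threshold & Assumption for the lower bound\\
\midrule
$p=1$ & $\kappa_1=\sqrt{\pi/2}\approx1.253$ & $\mathrm P\ne\mathrm{NP}$\\
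$p=3/2$ & $\kappa_{3/2}\approx2.156$ & $\mathrm P\ne\mathrm{NP}$\\
$p\uparrow2$ & $\kappa_p\sim1/(2-p)$ & $\mathrm P\ne\mathrm{NP}$\\
$p=2$ & of order $\log d$ & Gap-ETH\\
$p>2$ & between the orders $\log d$ and $d^{p/2-1}$ & Gap-ETH\\
\bottomrule
\end{tabular}
\caption{Polynomial time approximability of the uncertainty premium of a book.}\label{tab}
\end{table}

\begin{remark}\label{rem:variants}
Neither the Dirac baseline nor the use of multi-asset options is essential.
\begin{enumerate}
\item[(a)] At suitably large radii, the lower bounds hold for any prescribed family of baselines, one for each $d$, whose $p$-th moments grow at most exponentially in $d$.
\item[(b)] Suppose the cost is $((x-y)\cdot\Sigma^{-1}(x-y))^{p/2}$, with a positive definite covariance matrix $\Sigma$ as part of the input. Then the lower bounds hold for books consisting of one plain call on each asset.
\end{enumerate}
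\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:main}}

Let $G$ be a standard Gaussian vector in $\R^d$. Let $S>0$ be independent of $G$, with density $s^{-3}e^{-1/(2s^2)}$, so that $1/(2S^2)$ is standard exponential. Then $\E S^a=2^{-a/2}\Gamma(1-a/2)$ for $a<2$. In particular,
\begin{equation}\label{eq:moments}
\E S^p=\kappa_p,\qquad \E S^{p-2}=(2-p)\kappa_p\qquad\text{for }1\le p<2.
\end{equation}
Integrating out $S$ shows that $T:=SG_1$ has density $\frac12(1+t^2)^{-3/2}$. This is a rescaled Student law with two degrees of freedom. The even functions $t\mapsto\E|t+T|$ and $t\mapsto\sqrt{1+t^2}$ have the same second derivative, and both equal $1$ at $0$. By scaling,
\begin{equation}\label{eq:student}
\E|t+\sigma T|=\sqrt{t^2+\sigma^2}\qquad\text{for all }t\in\R,\ \sigma\ge0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:round}]
For $r=0$, the choice $Z=0$ satisfies \eqref{eq:round}. For $r>0$, write
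\[
M=\begin{pmatrix}1&y^\top\\ y&yy^\top+\Sigma\end{pmatrix},\qquad \Sigma\succeq0,\qquad|y|^2+\tr\Sigma\le r^2.
\]
With $t_i:=b_i\cdot\bar y$ and $\sigma_i^2:=a_i\cdot\Sigma a_i$, we have $b_i\cdot Mb_i=t_i^2+\sigma_i^2$. By \eqref{eq:split}, the first two claims of \eqref{eq:round} hold as soon as
\begin{equation}\label{eq:need}
\E Z=y\qquad\text{and}\qquad\E|b_i\cdot\bar Z|\ge\sqrt{t_i^2+\sigma_i^2}\quad\text{for all }i\in I.
\end{equation}

\emph{Step 1: The case $p<2$.}
Put $Z:=y+S\Sigma^{1/2}G$. Then $b_i\cdot\bar Z$ has the law of $t_i+\sigma_iT$, so \eqref{eq:student} gives \eqref{eq:need} with equality.
For the cost, apply Jensen's inequality conditionally on $S$, and then bound the concave function $w\mapsto w^{p/2}$ by its tangent at $r^2S^2$. This gives
\begin{align*}
\E|Z|^p&\le\E\big(r^2S^2+|y|^2(1-S^2)\big)^{p/2}\\
&\le r^p\,\E S^p+\frac p2\,r^{p-2}|y|^2\big(\E S^{p-2}-\E S^p\big).
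\end{align*}
By \eqref{eq:moments}, the last bracket equals $(1-p)\kappa_p\le0$. Hence $\E|Z|^p\le\kappa_pr^p$.

\emph{Step 2: The case $p\ge2$.}
Let $S':=S$ on $\{S\le\sqrt d\}$ and $S':=6\sqrt d$ otherwise. Put
\[
\Sigma':=\Sigma+\frac{r^2}d\,\mathrm{Id},\qquad Z:=y+S'(\Sigma')^{1/2}G.
\]
For $i\in I$, the number $\sigma_i':=(a_i\cdot\Sigma'a_i)^{1/2}$ satisfies $\sigma_i'\ge\sigma_i$ and $|t_i|\le2r|a_i|\le2\sqrt d\,\sigma_i'$. The density of $S$ gives
\[
\frac3{8d}\le P(S>\sqrt d)\le\frac1{2d},\qquad \E\big[S1_{\{S>\sqrt d\}}\big]\le\frac1{\sqrt d}.
\]
Therefore
\[
\E\big[|t_i+\sigma_i'SG_1|\,\big|\,S>\sqrt d\,\big]
\le\Big(2+\frac83\sqrt{\tfrac2\pi}\Big)\sqrt d\,\sigma_i'
\le6\sqrt{\tfrac2\pi}\sqrt d\,\sigma_i'
\le\E|t_i+6\sqrt d\,\sigma_i'G_1|.
\]
It follows that $\E|b_i\cdot\bar Z|\ge\E|t_i+\sigma_i'T|$, which implies \eqref{eq:need}. Moreover,
\[
\E(S')^p\le1+\int_1^{\sqrt d}s^{p-3}\,ds+\tfrac12\,6^pd^{p/2-1},\qquad\tr\Sigma'\le2r^2.
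\]
For $p=2$ we obtain $\E|Z|^2=|y|^2+\E(S')^2\tr\Sigma'\le(39+\log d)r^2$. For $p>2$, Minkowski's inequality gives $\E|(\Sigma')^{1/2}G|^p\le(\tr\Sigma')^{p/2}\,\E|G_1|^p$, and so $\E|Z|^p\le C_pd^{p/2-1}r^p$.

\emph{Step 3: The transform.}
For $z\in\R^d$, the choice $r=|z|$ and $M=\bar z\bar z^\top$ gives $\hat h(x,|z|)\ge h(x+z)$ by \eqref{eq:split}. This proves the first inequality in \eqref{eq:groth}.
For the second, take $Z$ as in \eqref{eq:round} for a maximizer $M$ in the definition of $\hat h(x,r)$. With $\kappa=\kappa_{p,d}$, Jensen's inequality yields
\[
l(\hat h(x,r))\le\E\,l(h(x+Z))\le(l\circ h)^{(\lambda/\kappa)c}(x)+\frac\lambda\kappa\,\E|Z|^p\le(l\circ h)^{(\lambda/\kappa)c}(x)+\lambda r^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oce}]
The function $\hat h$ is Borel, so the supremum over $r$ is universally measurable in $x$. Apply \eqref{eq:groth} to $l(\cdot-m)$, integrate against $\mu_0$, add $m+\varphi^*(\lambda)$ and minimize over $(m,\lambda)$. Theorem \ref{thm:duality} identifies the two outer terms, because the conjugate of $\varphi(\cdot/\kappa)$ is $\varphi^*(\kappa\,\cdot)$.
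\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
After a translation, $\mu_0=\sum_jw_j\delta_{x_j}$ has mean zero, with distinct $x_j$ and $w_j>0$. Let $D\ge\max_j|x_j|$ be rational, and fix a rational $\eta\in(0,1/2)$.
We treat both problems at once. In the pricing problem we take $l(t)=t$, that is, $\bar s=1$, $u_1=1$ and $v_1=0$.
A law $\mu$ is \emph{admissible at radius $\delta$} if $W_p(\mu_0,\mu)\le\delta$ and, in the pricing problem, $\mu$ has mean zero. We call a quantity \emph{moderate} if a rational upper bound for it can be computed in polynomial time.

\emph{Step 1: Preliminaries.}
Put $\rho(\mu):=\inf_m(m+\int l(h-m)\,d\mu)$. We claim that, for every radius,
\begin{equation}\label{eq:sup}
V(\delta)=\sup\{\rho(\mu):\ \mu\text{ admissible at radius }\delta\}.
\end{equation}
For prices this is the definition. For the OCE, let $B_0$ bound $\int|h|\,d\mu$ on the ball. The expression $m+\int l(h-m)\,d\mu$ is at most $l(0)+u_{\bar s}B_0$ at $m=0$. For every $m$ it is at least
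\[
\max\{m+v_1,\ (1-u_{\bar s})m-u_{\bar s}B_0+v_{\bar s}\}.
\]
Thus $m$ can be restricted to a compact interval, uniformly over the ball. The expression is convex and continuous in $m$ and affine in $\mu$, so Fan's minimax theorem \cite{Fan} gives \eqref{eq:sup}. For the radius $2\delta$, this interval lies in $[-m_0,m_0]$ with $m_0$ moderate. For prices we put $m_0=0$.

Next,
\begin{equation}\label{eq:index}
\rho(\mu)=\max\big\{\E[u_\iota h(Y)+v_\iota]:\ Y\sim\mu,\ \iota\text{ a random index with }\E u_\iota=1\big\}.
\end{equation}
The inequality ``$\ge$'' follows from $u_\iota(h(Y)-m)+v_\iota\le l(h(Y)-m)$. At a minimizer $m$ one has $\E l_-'(h(Y)-m)\le1\le\E l_+'(h(Y)-m)$. Randomizing between the active pieces of smallest and largest slope therefore gives equality.

Finally, let $t\ge1$. If $\mu$ is admissible at radius $t\delta$, then $(1-t^{-p})\mu_0+t^{-p}\mu$ is admissible at radius $\delta$. Since $\rho$ is concave,
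\begin{equation}\label{eq:concave}
V(t\delta)-V(0)\le t^p\,\Pi.
\end{equation}

\emph{Step 2: Truncation.}
We find a moderate $R$ with the following property. For every $\mu$ admissible at radius $\delta$, there is a law $\mu'$ on $\{|y|\le R\}$, admissible at radius $(1+\eta)\delta$, such that $\rho(\mu')\ge\rho(\mu)-\varepsilon$.

Take $R>D$ with $(R+D)/(R-D)\le1+\eta$. Move the mass of $\mu$ at each point $y$ with $|y|>R$ to $Ry/|y|$, and multiply it by $|y|/R$. The resulting measure has total mass $1+\beta$, where both $\beta$ and $\mu(|y|>R)$ are at most $\beta_0:=(D+\delta)/R$. Let $\mu'$ be its normalization. For every continuous, positively homogeneous $g$,
\begin{equation}\label{eq:hom}
\int g\,d\mu'=\frac1{1+\beta}\int g\,d\mu.
\end{equation}
In particular, a zero mean is preserved.

To couple $\mu_0$ and $\mu'$, restrict an optimal coupling of $\mu_0$ and $\mu$ to $\{|y|\le R\}$, divide it by $1+\beta$, and couple the remaining masses arbitrarily. For $|x|\le D$ and $|y|>R$,
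\[
\frac{|y|}R(R+D)^p\le|y|^p\Big(\frac{R+D}R\Big)^p\le(1+\eta)^p|y-x|^p.
\]
Hence $W_p(\mu_0,\mu')\le(1+\eta)\delta$.

For $|m|\le m_0$, let $f=l(h-m)$, and let $f_\infty$ be obtained from $f$ by setting $m$ and all $k_i$ and $v_s$ to zero. Then $f_\infty$ is positively homogeneous, and $|f-f_\infty|\le C$ and $|f_\infty(y)|\le C|y|$ with $C$ moderate. The laws $\mu$ and $\mu'$ have a common part of mass at least $1-2\beta_0$. Together with \eqref{eq:hom}, this gives
\[
\Big|\int f\,d\mu'-\int f\,d\mu\Big|\le C\beta_0(D+\delta+4).
\]
The right side is at most $\varepsilon$ for a moderate $R$.

\emph{Step 3: The semidefinite program.}
Choose a geometric sequence $0<r_0<\dots<r_{\bar\nu}$ with $r_0\le\eta\delta$, $r_{\bar\nu}\ge R+D$ and ratio at most $1+\eta$. Since $p$ is rational, we can arrange that all $r_\nu$ and $r_\nu^p$ are rational, with polynomial total length. Choose a rational $B$ with
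\[
(1+\eta)^3\delta\le B^{1/p}\le(1+\eta)^4\delta.
\]
The variables are matrices $M_{j\nu s}\in\mathcal S(r_\nu)$, whose first columns we denote by $(\theta_{j\nu s},y_{j\nu s})$. Let $v^*$ be the maximum of
\begin{equation}\label{eq:sdp}
\sum_{j,\nu,s}\big(u_sH_{x_j,r_\nu}(M_{j\nu s})+v_s\theta_{j\nu s}\big)
\end{equation}
subject to
\[
\sum_{\nu,s}\theta_{j\nu s}=w_j\ \text{ for all }j,\qquad\sum_{j,\nu,s}u_s\theta_{j\nu s}=1,\qquad\sum_{j,\nu,s}r_\nu^p\,\theta_{j\nu s}\le B.
\]
In the pricing problem we also impose $\sum_{j,\nu,s}y_{j\nu s}=0$. We claim that
\begin{equation}\label{eq:sandwich}
V(\delta)-\varepsilon\le v^*\le V\big((\kappa_{p,d}B)^{1/p}\big).
\end{equation}

For the first inequality, take $\mu'$ from Step 2, an optimal coupling $(X,Y)$ of $\mu_0$ and $\mu'$, and an index $\iota$ attaining \eqref{eq:index}. Put $Z=Y-X$, and let $\hat r$ be the smallest $r_\nu$ with $|Z|\le r_\nu$. Since $\hat r\le\eta\delta+(1+\eta)|Z|$, Minkowski's inequality gives $\E\hat r^p\le B$.
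With $A_{j\nu s}:=\{X=x_j,\ \hat r=r_\nu,\ \iota=s\}$, the matrices $M_{j\nu s}:=\E[\bar Z\bar Z^\top1_{A_{j\nu s}}]$ are therefore feasible. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
\E[h(Y)1_{A_{j\nu s}}]\le H_{x_j,r_\nu}(M_{j\nu s}).
\]
As $u_s\ge0$, we get $\rho(\mu')\le v^*$.

For the second inequality, take any feasible point. Blocks with $\theta_{j\nu s}=0$ vanish. Draw $(j,\nu,s)$ with probability $\theta_{j\nu s}$, put $X=x_j$ and $\iota=s$, and draw $Z$ from Theorem \ref{thm:round} applied to $M_{j\nu s}/\theta_{j\nu s}$.
Then $X\sim\mu_0$, $\E u_\iota=1$ and $\E|Z|^p\le\kappa_{p,d}B$. In the pricing problem, also $\E Z=0$. Moreover, $\E[u_\iota h(X+Z)+v_\iota]$ is at least the objective \eqref{eq:sdp}. Now \eqref{eq:index} and \eqref{eq:sup} give the claim.

\emph{Step 4: Running time.}
Represent each square root in \eqref{eq:sdp} by a variable $\omega$ subject to
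\[
\begin{pmatrix}M_{00}&\omega\\ \omega&b_i\cdot Mb_i\end{pmatrix}\succeq0,
\]
and add slack variables to the linear inequalities. This gives a rational semidefinite program of polynomial size, whose feasible set has moderate diameter.

To find a strictly feasible point, fix positive rational probability weights $\chi_s$ with $\sum_s\chi_su_s=1$. Put $\pi_\nu=\min\{1,B/r_{\bar\nu}^p\}/(4\bar\nu)$ for $\nu\ge1$ and $\pi_0=1-\sum_{\nu\ge1}\pi_\nu$, so that $\sum_\nu\pi_\nu r_\nu^p\le3B/4$. Take $\omega=0$ and
\[
M_{j\nu s}=w_j\pi_\nu\chi_s\operatorname{diag}\Big(1,\frac{r_\nu^2}{2d},\dots,\frac{r_\nu^2}{2d}\Big).
\]
Since $b_i\ne0$ for $i\in I$, all blocks are positive definite, and their inverses have moderate norm. By Theorem \ref{thm:sdp}, we can compute $\tilde v\in[v^*-\varepsilon,v^*]$ in polynomial time. The number $V(0)=\rho(\mu_0)$ is computed exactly by linear programming.
By \eqref{eq:sandwich} and \eqref{eq:concave}, the output $v:=\tilde v-V(0)+2\varepsilon$ satisfies
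\[
\Pi\le v\le(1+\eta)^{4p}\kappa_{p,d}\,\Pi+2\varepsilon.
\]
Running the algorithm with suitably smaller $\eta$ and $\varepsilon$ proves the theorem.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

The first lemma turns a formula into a family of linear maps. For a satisfiable formula, some vector is sent to a basis vector by every map. For a $\gamma$-unsatisfiable formula, all images have small coordinates on average.

\begin{lemma}\label{lem:maps}
For every $\gamma\in(0,1)$ there are $C>0$ and $\theta\in(0,1)$ with the following property. Given a formula with $N$ clauses and $t\in\mathbb N$, put $q=7^t$. In time $(2+N/t)^{Ct}$ one can construct a dimension $d$, finitely many rational $q\times d$ matrices $A_w$ and rational probability weights $\omega_w$ such that:
\begin{enumerate}
\item[(a)] $\sum_w\omega_w|A_wx|^2\le|x|^2$ for all $x\in\R^d$.
\item[(b)] If the formula is satisfiable, there is $x^*$ with $|x^*|\le1+3\theta^t$ such that every $A_wx^*$ is a standard basis vector.
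\item[(c)] If the formula is $\gamma$-unsatisfiable, then $\sum_w\omega_w|A_wx|_\infty\le\theta^t|x|$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varrho<1$ be the constant of Theorem \ref{thm:pcp}(b). Choose a rational $\beta\in(0,(1-\varrho)/8]$, so that $3\beta<(1-\beta)(1-\varrho)$. Then choose a rational $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
1+3\beta^2-\beta(1-\beta)(1-\varrho)\le\theta^4.
\end{equation}

\emph{Step 1: The subspace.}
An \emph{item} is a clause or a variable occurring in the formula. The \emph{labels} of a variable are $0$ and $1$. The labels of a clause are its at most seven satisfying assignments. Let $\Omega$ be the set of pairs (item, label), so that $|\Omega|\le13N$.
Let $\mathcal H$ be the space of symmetric functions $\Psi\colon\Omega^t\to\R$ which satisfy
\begin{equation}\label{eq:consistent}
\Psi\big((v,e),\,\cdot\,\big)=\sum_{\sigma:\ \sigma(v)=e}\Psi\big((U,\sigma),\,\cdot\,\big)\quad\text{on }\Omega^{t-1}
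\end{equation}
for every clause $U$, every variable $v$ of $U$ and $e\in\{0,1\}$. By symmetry, the same identity holds in each coordinate.

A label of a tuple $w=(w_1,\dots,w_t)$ of items is a tuple $\sigma$ of labels of its entries. Define the vector $\Psi_w$, indexed by these labels, by
\[
\Psi_w(\sigma):=\Psi\big((w_1,\sigma_1),\dots,(w_t,\sigma_t)\big).
\]
Let $\mathbf u$ be a tuple of $t$ independent uniform clauses. Obtain $\mathbf w$ from $\mathbf u$ by replacing each clause, independently with probability $\beta$, by a uniformly chosen variable of that clause. Put
\[
Q(\Psi):=\E|\Psi_{\mathbf w}|^2+\theta^{2t}\,\E|\Psi_{\mathbf u}|^2.
\]
A satisfying assignment selects one label for each item. Let $\Psi^*$ be the indicator that all $t$ labels are the selected ones. Then $\Psi^*\in\mathcal H$, every $\Psi^*_w$ is a basis vector, and $Q(\Psi^*)=1+\theta^{2t}$.

\emph{Step 2: The unsatisfiable case.}
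Suppose the formula is $\gamma$-unsatisfiable. We show that
\begin{equation}\label{eq:sound}
\E|\Psi_{\mathbf w}|_\infty\le\theta^t\,Q(\Psi)^{1/2}\qquad\text{for all }\Psi\in\mathcal H.
\end{equation}
For each tuple $w$, fix a label $\sigma_w$ at which $|\Psi_w(\cdot)|$ is largest. Let $\Phi(\mathbf u,\mathbf w)$ be the set of labels of $\mathbf u$ which restrict to $\sigma_{\mathbf w}$. By \eqref{eq:consistent},
\[
\Psi_{\mathbf w}(\sigma_{\mathbf w})=\sum_{\sigma\in\Phi(\mathbf u,\mathbf w)}\Psi_{\mathbf u}(\sigma).
\]
Let $\mathbf w'$ be a conditionally independent copy of $\mathbf w$ given $\mathbf u$, and let $\Delta$ be the number of elements of $\Phi(\mathbf u,\mathbf w)\cap\Phi(\mathbf u,\mathbf w')$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E|\Psi_{\mathbf w}|_\infty\le\E\sum_\sigma|\Psi_{\mathbf u}(\sigma)|\,P\big(\sigma\in\Phi(\mathbf u,\mathbf w)\,\big|\,\mathbf u\big)\le\big(\E|\Psi_{\mathbf u}|^2\big)^{1/2}(\E\Delta)^{1/2}.
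\end{equation}

Let $R$ and $R'$ be the sets of coordinates replaced in $\mathbf w$ and $\mathbf w'$. A label counted by $\Delta$ is determined outside $R\cap R'$, and has at most four possible values in each coordinate of $R\cap R'$. Hence $\Delta\le4^{|R\cap R'|}$.

Now condition on $R$, on $R'$, and on the coordinates of $\mathbf u$, $\mathbf w$ and $\mathbf w'$ outside $R'\setminus R$. On $R'\setminus R$, the pairs $(\mathbf w_i,\mathbf w_i')$ are independent questions of the clause--variable game described in the appendix. The maps $\mathbf w\mapsto\sigma_{\mathbf w}$ and $\mathbf w'\mapsto\sigma_{\mathbf w'}$ define strategies for its two players. If $\Delta>0$, these strategies win in all coordinates of $R'\setminus R$. By Theorem \ref{thm:pcp}(b), this has conditional probability at most $\varrho^{|R'\setminus R|}$. Using \eqref{eq:theta},
\[
\E\Delta\le\E\big[4^{|R\cap R'|}\varrho^{|R'\setminus R|}\big]=\big(1+3\beta^2-\beta(1-\beta)(1-\varrho)\big)^t\le\theta^{4t}.
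\]
Since $\E|\Psi_{\mathbf u}|^2\le\theta^{-2t}Q(\Psi)$, inequality \eqref{eq:cs} implies \eqref{eq:sound}.

\emph{Step 3: Coordinates.}
A symmetric function on $\Omega^t$ is a vector $(\Psi_O)$ indexed by the multisets $O$ of $t$ elements of $\Omega$. Their number is
\[
d=\binom{|\Omega|+t-1}{t}\le\big(e(1+13N/t)\big)^t.
\]
We have $Q(\Psi)=\sum_OQ_O\Psi_O^2$ with positive rational $Q_O$. These coefficients are explicit, because $\mathbf u$ and $\mathbf w$ have product laws.
Let $D$ be a rational diagonal matrix with $\sqrt{Q_O}\le D_{OO}\le(1+\theta^t)\sqrt{Q_O}$. Let $P$ be the orthogonal projection of $\R^d$ onto $D\mathcal H$, which is a rational matrix. For $x\in\R^d$, the function $\Psi:=D^{-1}Px$ lies in $\mathcal H$ and satisfies $Q(\Psi)\le|x|^2$. Define $A_wx:=\Psi_w$, padded with zeros to length $q$.

Permuting the entries of $w$ only rearranges the coordinates of $\Psi_w$. We therefore keep one tuple $w$ from each permutation class, and let $\omega_w$ be the probability that $\mathbf w$ belongs to this class.
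Then (a) follows from the definition of $Q$, and (c) from \eqref{eq:sound}. For (b), take $x^*=D\Psi^*$, which has norm at most $(1+\theta^t)^2\le1+3\theta^t$.

There are at most $d$ classes and at most $6Nd$ distinct equations \eqref{eq:consistent}. The construction thus takes time polynomial in $d$, $q$ and $N$. Since $(2+N/t)^t\ge\max\{2^t,N\}$, this is the stated bound.
\end{proof}

We next need books which distinguish basis vectors from vectors with small coordinates. Put $p':=\min\{p,2\}$. A \emph{$(\Lambda,g,L)$-test} on $\R^q$ is a sum $F$ of calls with rational weights and rational nonnegative strikes such that
\[
F(e_i)\ge\Lambda\quad\text{for all }i,\qquad F(z)\le g|z|^{p'}+L|z|_\infty\quad\text{for all }z\in\R^q.
\]
For $p=1$ we also require $F$ to be even. Every test satisfies $F\ge0$ and $F(0)=0$.

\begin{lemma}\label{lem:test}
Let $1\le p<2$, $\zeta>0$ and $g:=\E(G_1^+)^p$. There is $L>0$ such that, for every $q$, there is a $(\kappa_pg/(1+\zeta),\,g,\,L)$-test on $\R^q$.
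\end{lemma}

\begin{proof}
The strikes $k=(y-1/y)/2$ with rational $y\ge1$ are dense in $[0,\infty)$. There is a finite sum $f(t)=\sum_jw_j(t-k_j)^+$, with such strikes $k_j$ and rational $w_j>0$, for which
\[
f(t)\le(t^+)^p\quad\text{for all }t,\qquad \E f(T)\ge\frac{\E(T^+)^p}{1+\zeta}=\frac{\kappa_pg}{1+\zeta}.
\]
For $p=1$, take $f(t)=t^+$. For $p>1$, approximate $(t^+)^p=p(p-1)\int_0^\infty(t-k)^+k^{p-2}\,dk$ from below by truncating the integral, rounding the strikes up and rounding the weights down. Dominated convergence then gives the second property.

Write $k_j=(y_j-1/y_j)/2$. Let $\xi^j\in\R^q$ have independent coordinates, equal to $y_j$ with probability $1/(1+y_j^2)$ and to $-1/y_j$ otherwise. These coordinates have mean zero and variance one, and $|\xi^j_i-k_j|$ is constant and equal to $\sqrt{1+k_j^2}$. By \eqref{eq:student}, $\E(\xi_i^j-k_j)^+=\E(T-k_j)^+$. Hence the finite sum of calls
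\[
F(z):=\sum_jw_j\,\E(\xi^j\cdot z-k_j)^+
\]
satisfies $F(e_i)=\E f(T)$. For $p=1$ the coordinates are random signs and the strike is zero, so $F$ is even.

For $z\ne0$, Theorem \ref{thm:clt} gives
\[
\E(\xi^j\cdot z-k_j)^+-\E(|z|G_1-k_j)^+\le\E|\xi_1^j|^3\,\frac{\sum_i|z_i|^3}{|z|^2}\le\E|\xi_1^j|^3\,|z|_\infty.
\]
Thus $F(z)\le\E f(|z|G_1)+L|z|_\infty\le g|z|^p+L|z|_\infty$, where $L:=\sum_jw_j\E|\xi^j_1|^3$ does not depend on $q$.
\end{proof}

\begin{lemma}\label{lem:test2}
Let $p\ge2$. For $q,J\in\mathbb N$, a $(J/4,\,34,\,8\cdot16^J)$-test on $\R^q$ can be constructed in time polynomial in $q$ and $2^J$.
\end{lemma}

\begin{proof}
For $1\le j\le J$, let $\xi^j\in\R^q$ have four-wise independent coordinates, equal to $2^j$ and to $-2^j$ with probability $4^{-j}/2$ each, and to $0$ otherwise.
We use the standard small sample space \cite{ABI}. Take the field with $2^a$ elements, where $a=\max\{\lceil\log_2q\rceil,2J+1\}$. Evaluate a uniform polynomial of degree at most three at $q$ distinct points, and read each coordinate off $2j+1$ bits of the corresponding value. The sample space has $2^{4a}$ elements. Put
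\[
F(z):=\sum_{j=1}^J2^j\,\E(\xi^j\cdot z-2^{j-1})^+.
\]
At a basis vector, each summand equals $1/4$. For general $z$, four-wise independence gives
\[
\E(\xi^j\cdot z)^2=|z|^2,\qquad\E(\xi^j\cdot z)^4\le3|z|^4+4^j|z|^3|z|_\infty.
\]
The $j$-th summand is at most $2^j|z|$, so the summands with $2^j\le|z|$ add up to at most $2|z|^2$.
For the others we use $(t-k)^+\le t^4/k^3$, which bounds the $j$-th summand by $24\cdot4^{-j}|z|^4+8|z|^3|z|_\infty$. Summing over the $j\le J$ with $2^j>|z|$ gives at most $32|z|^2+8J\,8^J|z|_\infty$. Since $J\le2^J$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:hard} and \ref{thm:hard2}]
\emph{Step 1: The instance.}
Put $\alpha=1$ in the pricing problem and $\alpha=1/u_{\bar s}$ for the OCE. Given $\zeta\in(0,1)$, fix a rational $\delta>0$ so small that $\vartheta:=\delta^p/(1+\zeta)^2$ satisfies $\vartheta<\alpha$ and, if $p>1$,
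\[
\big(\vartheta/(1-\vartheta)\big)^{p-1}\le\zeta.
\]
Apply Lemma \ref{lem:maps} with any $t$ for which $(1+3\theta^t)^p\le1+\zeta$. Let $F$ be a $(\Lambda,g,L)$-test on $\R^q$, and put
\[
h(x):=\sum_w\omega_wF(A_wx),\qquad\mu_0:=\delta_0.
\]
Then $h$ is a book with $h\ge0$ and $h(0)=0$. Let $\Pi_0$ be the supremum, over all $\mu$ admissible at radius $\delta$, of
\[
\mathrm{AV@R}^\mu_\alpha(h)=\inf_m\Big(m+\frac1\alpha\int(h-m)^+\,d\mu\Big).
\]
For $\alpha=1$ this expression equals $\int h\,d\mu$. A polyhedral loss function differs from $t\mapsto t^+/\alpha$ by at most $C_l:=\max_s|v_s|$. By \eqref{eq:sup}, in both problems the premium of the book $\tau h$ with $\tau>0$ differs from $\tau\Pi_0$ by at most $2C_l$.

\emph{Step 2: The gap.}
If the formula is $\gamma$-unsatisfiable, parts (a) and (c) of Lemma \ref{lem:maps} and Jensen's inequality give $h(x)\le g|x|^{p'}+L\theta^t|x|$. Taking $m=0$, we obtain
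\begin{equation}\label{eq:no}
\Pi_0\le\big(g\delta^{p'}+L\theta^t\delta\big)/\alpha.
\end{equation}
If the formula is satisfiable, then $h(x^*)\ge\Lambda$ and $|x^*|^p\le1+\zeta$. Consider
\[
\mu:=\begin{cases}\frac\vartheta2(\delta_{x^*}+\delta_{-x^*})+(1-\vartheta)\delta_0,&p=1,\\[2pt]
\vartheta\delta_{x^*}+(1-\vartheta)\delta_{-\vartheta x^*/(1-\vartheta)},&p>1.\end{cases}
\]
This law has mean zero and $p$-th moment at most $\vartheta(1+\zeta)^2=\delta^p$, so it is admissible. It gives probability at least $\vartheta$ to $\{h\ge\Lambda\}$; for $p=1$ this uses that $h$ is even. Since $h\ge0$ and $\vartheta<\alpha$,
\begin{equation}\label{eq:yes}
\Pi_0\ge\vartheta\Lambda/\alpha.
\end{equation}

Now suppose that an approximation algorithm has factor at most $K\ge1$ in dimension $d$, and that
\begin{equation}\label{eq:gap}
(1+\zeta)^3K\big(g\delta^{p'}+L\theta^t\delta\big)\le\Lambda\delta^p.
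\end{equation}
Run it on $\tau h$ with $\varepsilon=1$. By \eqref{eq:yes} and \eqref{eq:no}, its output $v$ satisfies
\[
v\ge\frac{\tau\vartheta\Lambda}\alpha-2C_l\qquad\text{and}\qquad v\le\frac{\tau\vartheta\Lambda}{\alpha(1+\zeta)}+2KC_l+1
\]
in the satisfiable and the $\gamma$-unsatisfiable case, respectively. In both applications below, $\Lambda$ is bounded away from zero. Taking $\tau$ to be a large constant multiple of $\lceil K\rceil$ therefore separates the two cases. Thus, under \eqref{eq:gap}, the algorithm solves the gap problem.

\emph{Step 3: The case $p<2$.}
Take $\gamma$ from Theorem \ref{thm:pcp}(a). We may assume $1\le K<\kappa_p$. Choose $\zeta$ with $(1+\zeta)^5K\le\kappa_p$, and use the test of Lemma \ref{lem:test}. Since $L$ does not depend on $q$, we can fix a constant $t$ so large that also $L\theta^t\delta\le\zeta g\delta^p$. Then \eqref{eq:gap} holds.
As $t$ is constant, $F$ is a fixed book and the reduction takes polynomial time. Hence $\mathrm P=\mathrm{NP}$, which proves Theorem \ref{thm:hard}.

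\emph{Step 4: The case $p\ge2$.}
Take $\gamma$ from Theorem \ref{thm:pcp}(a) for (i) and (ii), and from Gap-ETH for (iii). Let $\zeta=1/2$. Fix a rational $c_0>0$ with $16^{c_0}\theta\le1$, and use Lemma \ref{lem:test2} with $J=\lfloor c_0t\rfloor$. Then $\Lambda=J/4$, $g=34$ and $L\theta^t\le8$. So there is $c_1>0$ such that \eqref{eq:gap} holds with $K=c_1t$ for all large $t$.

Consequently, there is a constant $C'$, independent of $N$ and $t$, with the following property. The dimension satisfies
\[
\log d\le C't\log(2+N/t),
\]
and whenever $t$ is large and $K(d)\le c_1t$, the gap problem is solved in time $(2+N/t)^{C't}$.

For (i), take $t$ constant. The running time is then polynomial.

For (ii), take $t=\lceil\log_2N\rceil^a$ with an integer $a>1/\eta$. Then $K(d)=O((\log N)^{(a+1)(1-\eta)})=o(t)$, and the running time is quasi-polynomial.

For (iii), take $t=\lceil\varsigma N\rceil$, where the rational $\varsigma>0$ is so small that $C'\varsigma\log_2(2+1/\varsigma)\le\varepsilon_0$. Then $\log d=O(t)$, and so $K(d)=o(t)$ as $N\to\infty$. The running time is $O(2^{\varepsilon_0N})$, which contradicts Gap-ETH.
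\end{proof}

\begin{proof}[Proof of Remark \ref{rem:variants}]
(a) A displacement which is admissible for one baseline is admissible for any other, after coupling the two baselines. Replacing $\delta_0$ by $\mu_0$ therefore changes the premium by at most $2u_{\bar s}\operatorname{Lip}(h)\,W_p(\delta_0,\mu_0)$.
Replacing $(h,\delta)$ by $(\tau'h(\cdot/\tau'),\tau'\delta)$ multiplies $\Pi_0$ by $\tau'$ and leaves $\operatorname{Lip}(h)$ unchanged. A number $\tau'$ of polynomial length thus makes the change of baseline negligible.

(b) The hard books are sums of calls. Let $A$ be the $n\times(d+n)$ matrix with rows $(a_i,\varepsilon'e_i)$. Passing to these weights changes the premium by at most $u_{\bar s}n\varepsilon'\delta$, which is negligible for a suitable $\varepsilon'>0$ of polynomial length.
The matrix $\Sigma=AA^\top$ is positive definite, and $y\cdot\Sigma^{-1}y=\min\{|x|^2:Ax=y\}$, with a minimizer that is linear in $y$. Hence $A$ maps the admissible laws for the Euclidean cost onto the admissible laws for the cost given by $\Sigma$. In the variables $y=Ax$, the book is $\sum_i(y_i-k_i)^+$. The new dimension $n$ obeys the same bound as $d$ in Step 4.
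\end{proof}

\appendix
\section{Appendix}

The proofs use the following known results.

\begin{theorem}[{\cite[Section 2]{BDT}}]\label{thm:duality}
Let $\mu_0$ be a probability on $\R^d$, $\varphi$ a penalization function and $c(x,y)=|x-y|^p$. If $f\colon\R^d\to\R$ is measurable and bounded from below, then
\[
\sup_\mu\Big(\int f\,d\mu-\varphi(d_c(\mu_0,\mu))\Big)=\inf_{\lambda\ge0}\Big(\int f^{\lambda c}\,d\mu_0+\varphi^*(\lambda)\Big).
\]
\end{theorem}

\begin{theorem}[{Gr\"otschel, Lov\'asz and Schrijver; see \cite[Theorem 1.1]{dKV}}]\label{thm:sdp}
Consider a rational semidefinite program in standard form. Suppose that we know a rational feasible point $X_0$ and rationals $0<r\le R$ such that, within the affine space of the equality constraints, the feasible set lies between the balls of radii $r$ and $R$ around $X_0$. Then a rational feasible point with value within $\varepsilon$ of the optimum can be found in time polynomial in the length of the data and of $X_0$, in $\log(R/r)$ and in $\log(1/\varepsilon)$.
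\end{theorem}

\begin{theorem}[{Goldstein \cite[Theorem 1.1]{Gol}}]\label{thm:clt}
Let $X_1,\dots,X_q$ be independent and centered, with $\sigma^2=\sum_i\E X_i^2\in(0,\infty)$. For every $1$-Lipschitz $f\colon\R\to\R$,
\[
\Big|\E f\Big(\sum_iX_i\Big)-\E f(\sigma G_1)\Big|\le\frac1{\sigma^2}\sum_i\E|X_i|^3.
\]
\end{theorem}

In the \emph{clause--variable game} of a formula, one player receives a uniform clause and answers with an assignment satisfying it. The other receives a uniform variable of that clause and answers with a truth value. They win if the answers agree on that variable. For a $\gamma$-unsatisfiable formula, they win with probability at most $1-\gamma/3$.
In the $k$-fold repetition, $k$ independent pairs of questions are drawn. Each player sees all of his own questions and none of the other's, and they must win in every coordinate.

\begin{theorem}\label{thm:pcp}
\textup{(a) (PCP theorem \cite{ALMSS})} There is $\gamma\in(0,1)$ for which the gap problem is NP-hard.

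\textup{(b) (Raz \cite{Raz})} For every $\gamma\in(0,1)$ there is $\varrho\in(0,1)$ such that, for every $\gamma$-unsatisfiable formula and every $k$, no pair of strategies wins the $k$-fold repetition with probability greater than $\varrho^k$.
\end{theorem}

\end{document}
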